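# PAC-Bayes Meta-Learning Bounds in the Total Sample Size from Tasks of Unequal Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes bounds for meta-learning add an environment-level complexity to a task-level complexity. With $B$ training examples in total, the usual square-root terms decay no faster than $B^{-1/4}$. We show that tasks of unequal sizes remove this barrier. For bounded losses and geometrically spaced task sizes fixed in advance, we prove an empirical bound on the transfer risk of an explicit base learner. Up to logarithms, its rate is $\sqrt{Kd/B}$, where $K$ is the divergence of the hyperposterior and $d$ is the average within-task divergence. We also study arbitrary fixed sizes $m_1\ge\dots\ge m_n$, with $m_i=0$ for $i>n$. For choosing among $2^K$ classes of $2^d$ hypotheses each, with $d\ge3\ln n$, the minimax excess risk is, up to universal constants,
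$$\max_{i\ge K}\sqrt{\frac{Kd}{i\,(m_i+d)}}.$$
Consequently, for small $\epsilon$ and $d\ge3\ln(Kd/\epsilon^4)$, accuracy $\epsilon$ costs $\Theta(Kd\ln(1/\epsilon)/\epsilon^2)$ examples with the best fixed sizes, and $\Theta(Kd/\epsilon^4)$ with equal sizes.

## 1 Introduction

A meta-learner spends labelled examples on training tasks in order to learn a later task well. In single-task learning, the price of generalization is the square root of a complexity divided by the number of examples. It is natural to ask whether meta-learning can attain the same rate in the total number of examples it consumes.

In the model of Baxter (2000), tasks are drawn independently from an environment. Its PAC-Bayes treatment (Pentina & Lampert, 2014; Amit & Meir, 2018) learns a hyperposterior over priors. The resulting bounds pay once for seeing only $n$ tasks, and once more for seeing only $m$ examples of each.

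Our starting point is the work of Anonymous (n.d.), which seeks a bound that profits from all $nm$ examples. It pools them in a PAC-Bayes-kl inequality and obtains a task-level term with denominator $nm$. The numerator, however, contains one divergence for every task. Write $d$ for the average of these divergences and $K$ for the divergence of the hyperposterior. The complexity in the classic bound is then of order
$$\sqrt{K/n}+\sqrt{d/m}\ \ge\ (Kd/B)^{1/4},\qquad B=nm .$$

We show that, up to logarithms, the goal of that work is attainable once the tasks have different sizes. The risk after many examples equals the risk after a few examples plus a sum of changes, one for each doubling of the sample. Early changes are large and can be measured on many small tasks. Late changes are small, so a few large tasks suffice to measure them. This is the multilevel principle of Giles (2008). To make it optimal, we construct a base learner that pays for its divergence only once over all the doublings.

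The paper makes four contributions, all for losses in $[0,1]$ and task sizes fixed in advance.

1. For geometrically spaced sizes, we give an empirical bound with a single complexity term. We show that it competes with localized, distribution-dependent posteriors at the rate $\widetilde O(\sqrt{Kd/B})$.
2. For the same sizes, and under a hard limit $d$ on the within-task divergence, we give a $\lambda$ bound with complexity $\widetilde O(Kd/B)$.
3. For choosing among finite classes with $d\ge3\ln n$, we determine the minimax rate for every list of sizes, up to constants.
4. When $d$ is at least logarithmic in $Kd/\epsilon$, we determine the total number of examples needed to choose a class and to certify a risk. In both cases unequal sizes reduce the dependence on $\epsilon$ from $\epsilon^{-4}$ to $\epsilon^{-2}\ln(1/\epsilon)$.

## 2 Related Work

**PAC-Bayes Meta-Learning Theory.** The two-term bounds have been sharpened by Guan & Lu (2022) and Rezazadeh (2022). Riou et al. (2023) obtain a fast environment-level rate for Gibbs learners. Ding et al. (2021) treat training tasks that are larger than the novel task, whereas most of ours are much smaller. Zakerinia & Lampert (2025) prove fast-rate bounds for tasks of different sizes, based on averages of the per-task errors. We use tasks of different sizes to estimate different parts of one learning curve.

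**Sample Complexity of Meta-Learning.** The proper agnostic guarantees of Baxter (2000) and Aliakbarpour et al. (2024) use at least order $\epsilon^{-2}$ tasks with order $\epsilon^{-2}$ examples each. Aliakbarpour et al. also show that improper learners need fewer tasks, and we return to such learners in Section 4.4. Alon et al. (2024) study the realizable case. Kong et al. (2020) combine small and large tasks in mixed linear regression, and Cioba et al. (2022) study the allocation of data for gradient-based meta-learning. We know of no earlier minimax rate for arbitrary task sizes in Baxter's agnostic model.

**Multilevel Estimation and Online Learning.** Multilevel Monte Carlo (Giles, 2008) has been applied to expected maxima over finitely many decisions (Giles & Goda, 2019) and to nested stochastic optimization, including meta-learning objectives (Hu et al., 2021). The idea of reducing cost by telescoping comes from this literature. Our additions are the bounds for arbitrary priors, Lemmas 1 and 2, which give the optimal dependence on the number of levels, and the lower bounds.

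Our forecaster is the learning-rate mixture of Koolen & van Erven (2015), with the rate redrawn at each doubling. We evaluate it by progressive validation (Blum et al., 1999) and a betting score (Jang et al., 2023). Wu et al. (2024) telescope excess losses over consecutive blocks within a single task.

## 3 Preliminary

### 3.1 Notations for PAC-Bayes Single-Task Learning

Let $l:\mathcal H\times\mathcal Z\to[0,1]$ be a loss. All maps are assumed measurable. For a distribution $Q$ on $\mathcal H$, put $l(Q,z)=\mathbf E_{h\sim Q}l(h,z)$. Let $er(Q,D)$ be its mean under a data distribution $D$, and $\widehat{er}(Q,S)$ its average over a sample $S$. We write $x_+=\max\{x,0\}$.

For a prior $P$ and $\gamma>0$, define
$$F_\gamma(P,D)=\min_Q\Big\{er(Q,D)+\frac{\mathrm{KL}(Q\|P)}\gamma\Big\}=-\frac1\gamma\ln\mathbf E_{h\sim P}e^{-\gamma\,er(h,D)}.\tag{1}$$
The minimizer is the localized Gibbs distribution of Catoni (2007), which requires knowledge of $D$.

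We also use the PAC-Bayes-kl inequality (Maurer, 2004; Germain et al., 2015). With probability at least $1-\delta$ over $S\sim D^t$, every $Q$ satisfies
$$\mathrm{kl}\big(\widehat{er}(Q,S)\,\|\,er(Q,D)\big)\le\frac{\mathrm{KL}(Q\|P)+\ln(2\sqrt t/\delta)}t,\tag{2}$$
where $\mathrm{kl}$ is the binary relative entropy.

### 3.2 Notations for Meta-Learning with Unequal Task Sizes

Tasks $D_1,\dots,D_n$ are i.i.d. from an environment $\tau$, and we observe independent samples $S_i\sim D_i^{m_i}$. The sizes $m_i\ge1$ are fixed in advance, and $B=\sum_im_i$. We write $\mathcal P$ for a hyperprior and $\mathcal Q$ for a hyperposterior. Let $F_\gamma(P)=\mathbf E_{D\sim\tau}F_\gamma(P,D)$. Any function of a prior is extended to hyperposteriors by averaging over $P\sim\mathcal Q$.

Fix integers $k,t_0\ge1$ and $J\ge0$, and set
$$t_j=2^jt_0,\qquad n_j=2^{J-j}k,\qquad N=n_jt_j=kt_J .$$
A **ladder** consists of disjoint groups of training tasks $I_0,\dots,I_J$, where $I_j$ contains $n_j$ tasks with at least $2t_j$ examples each. A ladder can be built from $B=2(J+1)N$ examples, so $N$ equals the total sample size up to a logarithm.

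**Table 1:** Complexity terms, with constants and logarithms omitted. The last column optimizes the task sizes for a given $B$. The last three rows allow a constant factor on the empirical term. Our rows concern the learners and risks specified in Section 4.

| Bound | Task sizes | Complexity | In terms of $B$ |
|---|---|---|---|
| classic (Anonymous, n.d.) | equal | $\sqrt{K/n}+\sqrt{d/m}$ | $(Kd/B)^{1/4}$ |
| Theorems 1 and 2 | ladder | $\sqrt{Kd/N}$ | $(Kd/B)^{1/2}$ |
| $\lambda$ bound (Anonymous, n.d.) | equal | $\sqrt{K/n}+d/m$ | $(Kd/B)^{1/3}$ |
| fast rate (Guan & Lu, 2022) | equal | $K/n+d/m$ | $(Kd/B)^{1/2}$ |
| Theorem 3 | ladder | $Kd/N$ | $Kd/B$ |

## 4 Theoretical Results

Section 4.1 constructs the base learner, and Section 4.2 derives the meta-learning bounds. Section 4.3 gives the minimax rate for arbitrary sizes, and Section 4.4 optimizes the sizes. The proofs are in the Appendix.

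### 4.1 A Base Learner That Pays Its Divergence Once

Split a sample $z_1,z_2,\dots$ into consecutive blocks of lengths $t_0,\dots,t_J$. Blocks $0,\dots,j$ together contain fewer than $2t_j$ examples.

Let $\kappa_0,\dots,\kappa_J$ be independent, with $\Pr(\kappa_j=r)=2^{-r-1}$ for integers $r\ge0$, and put $\eta_j=\min\{1/2,\kappa_j/\sqrt{t_j}\}$. Start from $W_0=1$. At a time $s$ in block $j$, define the probability measure $G_s$ and the next weight by
$$G_s(\mathrm dh)\propto\mathbf E_\kappa[\eta_jW_{s-1}(h,\kappa)]\,P(\mathrm dh),$$
$$W_s(h,\kappa)=W_{s-1}(h,\kappa)\big(1+\eta_j[l(G_s,z_s)-l(h,z_s)]\big).$$

**Lemma 1** *Let $R_j(Q)$ be the sum of $l(G_s,z_s)-l(Q,z_s)$ over block $j$. For every sequence of examples and every $Q$,*
$$\sum_{j=0}^J\frac{R_j(Q)_+^2}{t_j}\le8\,\mathrm{KL}(Q\|P)+16(J+1).$$

A standard regret bound, applied to each block separately, would charge the divergence $J+1$ times.

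We next prevent the learner from deteriorating much between blocks. In block $0$, let $A_s=G_s$. Let $Q_j$ denote the average of $A_s$ over block $j$. In block $j\ge1$, let $A_s$ be the exponentially weighted average of the two experts $G_s$ and $Q_{j-1}$, restarted with equal weights and learning rate $\sqrt{8\ln2/t_j}$. Its regret to either expert over the block is at most $\sqrt{t_j\ln2/2}\le0.6\sqrt{t_j}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

The base learner returns $Q_J(S,P)$. On a novel task with $2t_J$ examples, its transfer risk is
$$er(\mathcal Q)=\mathbf E_{P\sim\mathcal Q}\mathbf E_{D\sim\tau}\mathbf E_{S\sim D^{2t_J}}\,er(Q_J(S,P),D).$$
With the convention $l(Q_{-1},\cdot)=0$, define the observable increments
$$X_j(P,S)=\frac1{t_j}\sum_{s\in\text{block }j}\big[l(A_s,z_s)-l(Q_{j-1},z_s)\big].$$
The increment $X_j$ uses only blocks $0,\dots,j$, so it can be computed on any task in $I_j$. The regret bound and telescoping give
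$$X_0\le1,\qquad X_j\le\frac{0.6}{\sqrt{t_j}}\quad(j\ge1),\qquad\sum_{j=0}^J\mathbf E_{D,S}X_j(P,S)=er(P).\tag{3}$$

An increment can be very negative when the learner improves suddenly. The next lemma shows that the increments are dominated by variables with small second moments, at little cost in their sum.

**Lemma 2** *Fix $P$, $D$ and $Q$, and suppose $\Delta=\mathrm{KL}(Q\|P)+J+t_0$ is finite. For $S\sim D^{2t_J}$, there are random variables $Y_j\ge X_j(P,S)$ such that*
$$\sum_{j=0}^J\mathbf EY_j\le er(Q,D)+6\sqrt{\Delta/t_J},\qquad\sum_{j=0}^Jt_j\,\mathbf EY_j^2\le350\,\Delta .$$

### 4.2 PAC-Bayes Meta-Learning Bounds in the Total Sample Size

Given a ladder, fix $\beta\ge\max\{2t_0,\sqrt{t_J}\}$. By Eq. (3), $t_jX_j/\beta\le0.6$ for every $j$. We can therefore define the empirical score
$$\widehat{er}_\beta(P)=-\frac\beta N\sum_{j=0}^J\sum_{i\in I_j}\ln\Big(1-\frac{t_j}\beta X_j(P,S_i)\Big).$$
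To first order, this is the sum over $j$ of the average of $X_j$ on $I_j$.

**Theorem 1** *For any ladder, fixed hyperprior $\mathcal P$, $\beta$ as above and $\delta\in(0,1)$, with probability at least $1-\delta$, every $\mathcal Q$ satisfies*
$$er(\mathcal Q)\le U_\beta(\mathcal Q):=\widehat{er}_\beta(\mathcal Q)+\beta\,\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln(1/\delta)}N .$$

The proof uses only Eq. (3), so the theorem also holds when $G_s$ is produced by any other learning rule from $P$ and $z_1,\dots,z_{s-1}$. The bound is minimized by
$$\widehat{\mathcal Q}(\mathrm dP)\propto\prod_{j=0}^J\prod_{i\in I_j}\Big(1-\frac{t_j}\beta X_j(P,S_i)\Big)\,\mathcal P(\mathrm dP).\tag{4}$$
For the learner of Section 4.1, the bound competes with the localized quantity in Eq. (1).

**Theorem 2** *In the setting of Theorem 1, let $\gamma=\beta/900$. With probability at least $1-\delta$, every $\mathcal Q$ satisfies*
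$$U_\beta(\mathcal Q)\le F_\gamma(\mathcal Q)+\frac{J+t_0}\gamma+\beta\,\frac{2\,\mathrm{KL}(\mathcal Q\|\mathcal P)+k+2\ln(1/\delta)}N .$$
*Moreover, for every fixed $\mathcal Q$,*
$$\mathbf E\,er(\widehat{\mathcal Q})\le F_\gamma(\mathcal Q)+\frac{J+t_0}\gamma+\beta\,\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+k}N .\tag{5}$$

To read off the rate, take any $\mathcal Q$ with $\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln(1/\delta)\le k$. Take any distribution-dependent posteriors $Q_{P,D}$ whose divergence from $P$ is at most $d$ on average, where $d\ge t_0$. With $\beta=30\sqrt{(d+J)t_J}$, the two theorems give, with probability at least $1-2\delta$,
$$er(\widehat{\mathcal Q})\le U_\beta(\widehat{\mathcal Q})\le\mathbf E_{P\sim\mathcal Q}\mathbf E_{D\sim\tau}\,er(Q_{P,D},D)+150\sqrt{\frac{k(d+J)}N}.$$
The average training task in this ladder needs at most $2(J+1)t_0$ examples, which grows only logarithmically as the accuracy improves.

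A faster rate holds at small risk if the within-task divergence has a hard limit $d\ge1$. Define
$$L_d(P)=\mathbf E_{D\sim\tau}\inf\{er(Q,D):\mathrm{KL}(Q\|P)\le d\}.$$
Let $T_j(P,S)$ be the infimum, over the same posteriors, of the empirical error on the first $t_j$ examples. Set $T_{-1}=0$. For $\lambda\in(0,2)$, put
$$d'=d+\ln(2N^{5/2}),\qquad V=24(J+1)d'+t_0,\qquad\beta'=2V/\lambda .$$
With the influence function $\psi(x)=\ln(1+x+x^2/2)$ of Catoni (2012), define
$$\widehat L(P)=\frac{\beta'}N\sum_{j=0}^J\sum_{i\in I_j}\psi\Big(\frac{t_j}{\beta'}\big[T_j(P,S_i)-T_{j-1}(P,S_i)\big]\Big).$$

**Theorem 3** *For any ladder and fixed $\mathcal P$, $d\ge1$, $\lambda\in(0,2)$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $\mathcal Q$ satisfies*
$$|\widehat L(\mathcal Q)-L_d(\mathcal Q)|\le\frac\lambda2L_d(\mathcal Q)+\frac{2V\,[\mathrm{KL}(\mathcal Q\|\mathcal P)+k+\ln(2/\delta)]}{\lambda N}.$$
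*In particular,*
$$L_d(\mathcal Q)\le\frac{\widehat L(\mathcal Q)}{1-\lambda/2}+\frac{2V\,[\mathrm{KL}(\mathcal Q\|\mathcal P)+k+\ln(2/\delta)]}{N\lambda(1-\lambda/2)} .$$

### 4.3 The Minimax Rate for Arbitrary Task Sizes

Let $K,d\ge1$ be integers. A **$(K,d)$-problem** consists of a loss in $[0,1]$ and at most $2^K$ priors. Each prior $P$ is uniform on a class $\mathcal H_P$ of at most $2^d$ hypotheses. As in Baxter (2000), its quality is
$$L(P)=\mathbf E_{D\sim\tau}\min_{h\in\mathcal H_P}er(h,D).$$
An algorithm returns a hyperposterior $\widehat{\mathcal Q}$ on these priors. The minimax excess risk is
$$\mathcal E=\sup_{(K,d)\text{-problems}}\ \inf_{\text{algorithms}}\ \sup_\tau\ \Big[\mathbf E\,L(\widehat{\mathcal Q})-\min_PL(P)\Big].$$
Order the sizes as $m_1\ge\dots\ge m_n$, set $m_i=0$ for $i>n$, and define the effective sample size
$$N_K^*=\min_{i\ge K}\ i\,(m_i+d).$$

**Theorem 4** *For every list of task sizes,*
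$$\mathcal E\le480\sqrt{K(d+\log_2n)/N_K^*}.$$
*If $d\ge3\ln n$, then*
$$\frac1{110}\sqrt{\frac{Kd}{N_K^*}}\ \le\ \mathcal E\ \le\ 600\sqrt{\frac{Kd}{N_K^*}}.$$

For equal sizes with $n\ge K$ and $m\ge d$, the minimum defining $N_K^*$ is attained at $i=K$ or $i=n+1$. These indices give the familiar terms of order $\sqrt{d/m}$ and $\sqrt{K/n}$. Thus, when $d\ge3\ln n$, the two-term rate is optimal for equal sizes.

In general, every index between those two imposes its own constraint. The constraints are balanced when $m_i$ is proportional to $1/i$, that is, when the task sizes follow Zipf's law.

### 4.4 The Total Number of Examples

We distinguish two goals for $(K,d)$-problems. *Selection* to accuracy $\epsilon$ means $\mathcal E\le\epsilon$.

*Certification* allows the algorithm to build any prior on $\mathcal H=\bigcup_P\mathcal H_P$, for example a mixture of the given priors. It must output a number $U$ such that, in every environment,
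$$\Pr\Big(U\ge\mathbf E_{D\sim\tau}\min_{h\in\mathcal H}er(h,D)\Big)\ge0.9,\qquad\Pr\Big(U\le\min_PL(P)+\epsilon\Big)\ge0.8 .$$
The first condition is met by every 90% upper confidence bound on the transfer risk of any base learner over $\mathcal H$. Lower bounds for certification therefore apply to all such generalization bounds.

**Corollary 1** *There is a universal $\epsilon_0>0$ with the following property. Suppose $\epsilon\le\epsilon_0$ and $d\ge3\ln(Kd/\epsilon^4)$. With sizes fixed in advance, the least total number of examples that suffices for all $(K,d)$-problems is as follows, with universal implied constants.*

| Goal | Best task sizes | Equal task sizes |
|---|---|---|
| Selection | $\Theta\big(Kd\ln(1/\epsilon)/\epsilon^2\big)$ | $\Theta(Kd/\epsilon^4)$ |
| Certification | $\Theta\big((K+d\ln(1/\epsilon))/\epsilon^2\big)$ | $\Omega(d/\epsilon^4)$ |

The optimal certificate is the bound of Theorem 1, applied to a learned mixture prior. It bounds the actual transfer risk on novel tasks with $O(d/\epsilon^2)$ examples.

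## 5 Conclusion

With geometrically spaced task sizes, meta-learning admits PAC-Bayes bounds that decay, up to logarithms, like single-task bounds in the total sample size. For choosing among finite classes with $d\ge3\ln n$, the resulting algorithm is minimax optimal up to constants for every list of sizes.

We do not claim the lower bounds for smaller $d$, where moment methods can exploit a large number of tasks (compare Vinayak et al., 2019). We have not treated sizes that depend on the tasks or are chosen adaptively. The results are statistical, and neither the constants nor the running time have been optimized.

## References

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

Y. Alon, S. Hanneke, S. Moran, and U. Shalit. On the ERM principle in meta-learning. arXiv:2411.17898, 2024.

P. Alquier, T. T. Mai, and M. Pontil. Regret bounds for lifelong learning. *AISTATS*, 2017.

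R. Amit and R. Meir. Meta-learning by adjusting priors based on extended PAC-Bayes theory. *ICML*, 2018.

Anonymous. Improved generalization risk bounds for meta-learning with PAC-Bayes-kl analysis. Manuscript, n.d.

J. Baxter. A model of inductive bias learning. *JAIR*, 12, 2000.

A. Blum, A. Kalai, and J. Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. *COLT*, 1999.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48, 2012.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

A. Cioba et al. How to distribute data across tasks for meta-learning? *AAAI*, 2022.

N. Ding, X. Chen, T. Levinboim, S. Goodman, and R. Soricut. Bridging the gap between practice and PAC-Bayes theory in few-shot meta-learning. *NeurIPS*, 2021.

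P. Germain, A. Lacasse, F. Laviolette, M. Marchand, and J.-F. Roy. Risk bounds for the majority vote. *JMLR*, 16, 2015.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

M. B. Giles and T. Goda. Decision-making under uncertainty: Using MLMC for efficient estimation of EVPPI. *Statistics and Computing*, 29, 2019.

J. Guan and Z. Lu. Fast-rate PAC-Bayesian generalization bounds for meta-learning. *ICML*, 2022.

Y. Hu, X. Chen, and N. He. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.

K. Jang, K.-S. Jun, I. Kuzborskij, and F. Orabona. Tighter PAC-Bayes bounds through coin-betting. *COLT*, 2023.

W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.

A. Maurer. A note on the PAC-Bayesian theorem. arXiv:cs/0411099, 2004.

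A. Pentina and C. H. Lampert. A PAC-Bayesian bound for lifelong learning. *ICML*, 2014.

A. Rezazadeh. A general framework for PAC-Bayes bounds for meta-learning. arXiv:2206.05454, 2022.

C. Riou, P. Alquier, and B.-E. Chérief-Abdellatif. Bayes meets Bernstein at the meta level. arXiv:2302.11709, 2023.

R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

Y.-S. Wu, Y. Zhang, B.-E. Chérief-Abdellatif, and Y. Seldin. Recursive PAC-Bayes. *NeurIPS*, 2024.

H. Zakerinia and C. H. Lampert. Fast rate bounds for multi-task and meta-learning with different sample sizes. arXiv:2505.15496, 2025.

# Appendix

## Appendix A Proofs for the Base Learner

### A.1 Proof of Lemma 1

At a time $s$ in block $j$, the definition of $G_s$ gives
$$\mathbf E_{h\sim P}\mathbf E_\kappa\big[\eta_jW_{s-1}(h,\kappa)\,(l(G_s,z_s)-l(h,z_s))\big]=0.$$
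Hence the final weight $W$ satisfies $\mathbf E_{h\sim P}\mathbf E_\kappa W=1$. All weights are positive, so each fixed $\kappa$ satisfies $\mathbf E_{h\sim P}W(h,\kappa)\le\prod_j2^{\kappa_j+1}$.

Apply the Donsker–Varadhan inequality $\mathbf E_Q\ln W\le\mathrm{KL}(Q\|P)+\ln\mathbf E_PW$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain
$$\sum_j\big(\eta_jR_j(Q)-\eta_j^2t_j\big)\le\mathrm{KL}(Q\|P)+\sum_j(\kappa_j+1)\ln2 .$$

Put $\rho_j=R_j(Q)_+/\sqrt{t_j}\le\sqrt{t_j}$, and choose $\kappa_j=\lfloor\rho_j/2\rfloor$. Then $\eta_j=\kappa_j/\sqrt{t_j}$, and the $j$-th term on the left is
$$\kappa_j\rho_j-\kappa_j^2\ge\rho_j^2/4-1.$$
Also $(\kappa_j+1)\ln2\le0.35\rho_j+0.7$. Finally, $\rho^2/4-0.35\rho-1.7\ge\rho^2/8-2$ for all real $\rho$. Therefore $\sum_j(\rho_j^2/8-2)\le\mathrm{KL}(Q\|P)$. ∎

### A.2 Proof of Lemma 2

For a random sequence $x=(x_0,\dots,x_J)$, use the norm $\|x\|^2=\sum_jt_j\mathbf Ex_j^2$. Write $v=er(Q,D)$ and $u_j=er(Q_j,D)-v$, with $u_{-1}=-v$. Note that $J+1\le\Delta$ and $t_0\le\Delta$.

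**Sampling noise.** Define $\xi_j$ and $\xi_j'$ by
$$X_j=u_j-u_{j-1}+\xi_j,\qquad\frac1{t_j}\sum_{s\in\text{block }j}[l(A_s,z_s)-l(Q,z_s)]=u_j+\xi_j'.$$
Each is an average of $t_j$ martingale differences with conditional variances at most one. So both have mean zero, and $\|\xi\|,\|\xi'\|\le\sqrt\Delta$.

**Excess over the comparator.** The regret of $A_s$ to $G_s$ gives
$$u_j\le\frac{R_j(Q)_+}{t_j}+\frac{0.6}{\sqrt{t_j}}+|\xi_j'|.$$
By Lemma 1, the first term has norm at most $4\sqrt\Delta$. Hence $\|u_+\|\le5.6\sqrt\Delta$.

**Future increases of the risk.** Put $\zeta_0=0$ and $\zeta_j=(u_j-u_{j-1})_+$ for $j\ge1$. Eq. (3) gives $\zeta_j\le0.6/\sqrt{t_j}+|\xi_j|$, so $\|\zeta\|\le1.6\sqrt\Delta$.

Let $g_j=\sum_{i=j+1}^J\zeta_i$. Shifting a sequence $r$ places to the left multiplies its norm by at most $2^{-r/2}$. Thus
$$\|g\|\le\sum_{r\ge1}2^{-r/2}\|\zeta\|\le3.9\sqrt\Delta .$$
By construction, $u_j+g_j$ is nonincreasing for $0\le j\le J$.

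**The dominating increments.** Define
$$w_j=\max\{u_j,-g_j\},\qquad w_{-1}=-v,\qquad Y_j=w_j-w_{j-1}+\xi_j .$$
For $j\ge0$, the difference $w_j-u_j=(-u_j-g_j)_+$ is nonnegative and nondecreasing. It is zero at $j=-1$. Therefore $Y_j\ge X_j$.

Since $g_J=0$, we have $w_J=(u_J)_+$. Consequently,
$$\sum_j\mathbf EY_j=v+\mathbf E(u_J)_+\le v+5.6\sqrt{\Delta/t_J}.$$
Next, $w_j^2\le(u_j)_+^2+g_j^2$ gives $\|w\|\le6.9\sqrt\Delta$. The sequence $(w_{j-1})_{j=0}^J$ has norm at most $\sqrt2\|w\|+\sqrt{t_0}$. Hence
$$\|Y\|\le\big(6.9(1+\sqrt2)+2\big)\sqrt\Delta\le\sqrt{350\Delta}.\qquad∎$$

## Appendix B Proofs of the PAC-Bayes Bounds

We use the standard change-of-measure argument in the following form.

**Lemma 3** *Let $f(P)$ be a function of the data with $\mathbf Ee^{f(P)}\le1$ for every $P$. Then $\sup_{\mathcal Q}[f(\mathcal Q)-\mathrm{KL}(\mathcal Q\|\mathcal P)]$ has expectation at most zero, and exceeds $\ln(1/\delta)$ with probability at most $\delta$.*

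*Proof.* By Donsker–Varadhan, the supremum is at most $\ln\mathbf E_{P\sim\mathcal P}e^{f(P)}$. Apply Fubini's theorem, followed by Jensen's or Markov's inequality. ∎

### B.1 Proof of Theorem 1

The tasks are independent and $n_jt_j=N$. By Eq. (3), for each fixed $P$,
$$\mathbf E\exp\Big(-\frac N\beta\widehat{er}_\beta(P)\Big)=\prod_j\Big(1-\frac{t_j}\beta\mathbf E_{D,S}X_j\Big)^{n_j}\le\exp\Big(-\frac N\beta er(P)\Big).\tag{6}$$
Apply Lemma 3 to $f(P)=\frac N\beta[er(P)-\widehat{er}_\beta(P)]$. ∎

### B.2 Proof of Theorem 2

If $x\le0.6$ and $y\ge x$, then
$$\frac1{1-x}\le1+y+2.5y^2.\tag{7}$$
For $y\le0.6$, this follows from monotonicity and the identity $1/(1-y)=1+y+y^2/(1-y)$. For $y>0.6$, the right side exceeds $2.5$.

Let $\phi_j(P,D)=\mathbf E_S[(1-t_jX_j/\beta)^{-1}]-1$. Fix any $Q$ with finite divergence from $P$. Eq. (7) and Lemma 2 give
$$\frac\beta N\sum_jn_j\phi_j(P,D)\le\sum_j\mathbf EY_j+\frac{2.5}\beta\sum_jt_j\mathbf EY_j^2\le er(Q,D)+6\sqrt{\frac\Delta{t_J}}+\frac{875\Delta}\beta .$$
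Now use $6\sqrt{\Delta/t_J}\le9\Delta/\beta+\beta/t_J$ and $1/t_J=k/N$. Minimizing over $Q$ yields
$$\frac\beta N\sum_jn_j\phi_j(P,D)\le F_\gamma(P,D)+\frac{J+t_0}\gamma+\frac{\beta k}N .$$
All groups draw their tasks from the same environment. Therefore
$$\mathbf E\exp\Big(\frac N\beta\widehat{er}_\beta(P)\Big)=\prod_j\big(1+\mathbf E_D\phi_j\big)^{n_j}\le\exp\Big(\frac N\beta\Big[F_\gamma(P)+\frac{J+t_0}\gamma+\frac{\beta k}N\Big]\Big).\tag{8}$$
Lemma 3 and the definition of $U_\beta$ prove the first assertion.

For the second, Eq. (6) and the expectation part of Lemma 3 give
$$\mathbf E\,er(\widehat{\mathcal Q})\le\mathbf E\Big[\widehat{er}_\beta(\widehat{\mathcal Q})+\frac\beta N\mathrm{KL}(\widehat{\mathcal Q}\|\mathcal P)\Big]\le\mathbf E\,\widehat{er}_\beta(\mathcal Q)+\frac\beta N\mathrm{KL}(\mathcal Q\|\mathcal P).$$
Jensen's inequality applied to Eq. (8) bounds $\mathbf E\,\widehat{er}_\beta(\mathcal Q)$ as required. ∎

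### B.3 Proof of Theorem 3

Fix $P$ and $D$, and let $v=\inf\{er(Q,D):\mathrm{KL}(Q\|P)\le d\}$. Then $\mathbf ET_j\le v$. Apply Eq. (2) with failure probability $N^{-2}$, and use $\mathrm{kl}(p\|q)\ge(\sqrt p-\sqrt q)^2$. Since $t_j\le N$, for each $j$ we have
$$|\sqrt{T_j}-\sqrt v|\le\sqrt{d'/t_j}\tag{9}$$
with probability at least $1-N^{-2}$.

For $j\ge1$, if Eq. (9) holds at both $j$ and $j-1$, then
$$(T_j-T_{j-1})^2\le\frac{(1+\sqrt2)^2d'}{t_j}\big(\sqrt{T_j}+\sqrt{T_{j-1}}\big)^2\le\frac{12d'}{t_j}(T_j+T_{j-1}).$$
Otherwise the square is at most one. Also $\mathbf ET_0^2\le v$. Summing gives
$$\sum_jt_j\mathbf E(T_j-T_{j-1})^2\le Vv+4/N.\tag{10}$$
Eq. (9) at $j=J$ also gives
$$0\le v-\mathbf ET_J\le2\sqrt{\frac{vd'}{t_J}}+\frac1{N^2}\le\frac{\lambda v}4+\frac{4d'k}{\lambda N}+\frac1N.\tag{11}$$

Average Eqs. (10) and (11) over $D$, which replaces $v$ by $L_d(P)$. We have $e^{\pm\psi(x)}\le1\pm x+x^2/2$, because the product of the two right sides is $1+x^4/4$. Independence and $\beta'=2V/\lambda$ now give
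$$\mathbf E\exp\Big(\pm\frac N{\beta'}\big[\widehat L(P)-\mathbf E_{D,S}T_J\big]\Big)\le\exp\Big(\frac N{\beta'}\Big[\frac\lambda4L_d(P)+\frac1N\Big]\Big).$$
Apply Lemma 3 to each sign with failure probability $\delta/2$, and add Eq. (11). The inequality $4d'k/\lambda+2\le2Vk/\lambda$ completes the first assertion. Rearranging gives the second. ∎

## Appendix C Proofs of the Minimax Results

### C.1 Proof of Theorem 4

**Upper bound.** If $N_K^*<16Kd$, the claim follows from $\mathcal E\le1$. Otherwise set $k=K$ and $t_0=d$. Let $J$ be the largest integer with $N=Kd2^J\le N_K^*/8$, so that $N>N_K^*/16$.

The groups $I_j=\{n_j+1,\dots,2n_j\}$ are disjoint. For $i\in I_j$, the definition of $N_K^*$ gives
$$m_i\ge m_{2n_j}\ge\frac{N_K^*}{2n_j}-d\ge4t_j-d\ge2t_j .$$
Thus these tasks exist and form a ladder. In particular, $J\le\log_2n$.

Use Eq. (4) with the uniform hyperprior and $\beta=30\sqrt{(d+J)t_J}$. The base learner stays in the support of its prior, so $L(\widehat{\mathcal Q})\le er(\widehat{\mathcal Q})$. Also $F_\gamma(P)\le L(P)+d/\gamma$. Apply Eq. (5) with $\mathcal Q$ concentrated on a best prior:
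$$\mathcal E\le\frac{900(2d+J)}\beta+\frac{2\beta K}N\le120\sqrt{\frac{K(d+J)}N}\le480\sqrt{\frac{K(d+\log_2n)}{N_K^*}} .$$
If $d\ge3\ln n$, then $\log_2n\le d/2$, which gives the constant $600$.

**Lower bound: the problem.** Let $i\ge K$ attain $N_K^*$, and put
$$\alpha=\frac18\sqrt{\frac Ki},\qquad b=\frac12\sqrt{\frac d{m_i+d}} .$$
An example consists of a type $a\in[K]$ and bits $x_{y,u}$, indexed by $y\in\{-1,1\}$ and $u\in[2^d]$. For each $\sigma\in\{-1,1\}^K$, the prior $P_\sigma$ is uniform on the hypotheses $(\sigma,u)$, $u\in[2^d]$. The loss of $(\sigma,u)$ is $x_{\sigma_a,u}$.

For $\theta\in\{-1,1\}^K$, the environment $\tau_\theta$ generates a task as follows. Draw $a$ and $u$ independently and uniformly. Draw $y=\theta_a$ with probability $(1+\alpha)/2$, and $y=-\theta_a$ otherwise. Every example of this task has type $a$. Its bits are independent and fair, except that $x_{y,u}$ has mean $(1-b)/2$.

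On this task, the best risk in the class of $P_\sigma$ is $\frac12-\frac b2\mathbf 1\{\sigma_a=y\}$. Hence, under $\tau_\theta$,
$$L(P_\sigma)-\min_PL(P)=\frac{\alpha b}{2K}\,|\{a:\sigma_a\ne\theta_a\}|.\tag{12}$$

**Lower bound: the information in one task.** Fix a type and a sample size $m$. Let $\nu_\pm$ be the laws of the sample given $y=\pm1$, and let $\nu_0$ be its law when all bits are fair. Given $\theta_a=\pm1$, the sample has law
$$\mu_\pm=\frac{1\pm\alpha}2\nu_++\frac{1\mp\alpha}2\nu_- .$$
Consequently,
$$\mathrm{KL}(\mu_+\|\mu_-)\le\chi^2(\mu_+\|\mu_-)\le\frac{2\alpha^2}{1-\alpha}\Gamma_m,\qquad\Gamma_m=\int\frac{(\nu_+-\nu_-)^2}{\nu_++\nu_-}\le2 .$$

The likelihood ratio $\nu_+/\nu_0$ is an average of $2^d$ ratios, one for each $u$. Under $\nu_0$, these are independent, with mean one and second moment $(1+b^2)^m$. Thus, for $m\le m_i$,
$$\chi^2(\nu_\pm\|\nu_0)=2^{-d}\big((1+b^2)^m-1\big)\le2^{-d}e^{d/4}\le e^{-d/3}\le\frac1n .$$
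For these sizes, it follows that
$$\Gamma_m\le2\int(\sqrt{\nu_+}-\sqrt{\nu_-})^2\le4\sum_\pm\int(\sqrt{\nu_\pm}-\sqrt{\nu_0})^2\le\frac8n .$$

**Lower bound: Assouad's argument.** Consider two values of $\theta$ that differ in one coordinate. A task has the corresponding type with probability $1/K$. At most $i-1$ tasks have more than $m_i$ examples. The divergence between the two laws of all the training data is therefore at most
$$\frac1K\cdot\frac{2\alpha^2}{1-\alpha}\,\big(2(i-1)+8\big)\le\frac{16\alpha^2i}{K(1-\alpha)}\le\frac27 .$$
By Pinsker's inequality, their total variation distance is at most $0.4$.

Draw $\theta$ uniformly and $P_\sigma$ from the algorithm's hyperposterior. Each coordinate of $\sigma$ is wrong with probability at least $(1-0.4)/2=0.3$. Eq. (12) gives
$$\mathcal E\ge0.15\,\alpha b=\frac{0.15}{16}\sqrt{\frac{Kd}{N_K^*}}\ge\frac1{110}\sqrt{\frac{Kd}{N_K^*}}.\qquad∎$$

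### C.2 Proof of Corollary 1

Here $c$ and $C$ denote positive universal constants. For the lower bounds we may assume $n\le Kd/\epsilon^4$, since otherwise $B\ge n$ already proves them. Thus $d\ge3\ln n$.

For $K\le i\le N_K^*/(2d)$, we have $m_i\ge N_K^*/(2i)$. Summing gives
$$B\ge\frac{N_K^*}2\ln\frac{N_K^*}{2Kd}.\tag{13}$$
For equal sizes $m$, the definition also gives
$$N_K^*\le K(m+d),\qquad N_K^*\le d\max\{K,n+1\}.\tag{14}$$

**Selection.** Theorem 4 requires $N_K^*\ge cKd/\epsilon^2$. Eq. (13) gives the general lower bound. For equal sizes and small $\epsilon$, Eq. (14) forces $m\ge cd/\epsilon^2$ and $n\ge cK/\epsilon^2$.

For the upper bounds, take $n=\lceil CK/\epsilon^2\rceil$. Then $\log_2n\le d$ when $\epsilon_0$ is small enough. Use either $m_i=\lceil nd/\max\{i,K\}\rceil$ or the equal sizes $m_i=\lceil nd/K\rceil$. Both choices have $N_K^*\ge nd$, so Theorem 4 gives accuracy $\epsilon$. Their totals are $O(Kd\ln(1/\epsilon)/\epsilon^2)$ and $O(Kd/\epsilon^4)$, respectively.

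**Certification: lower bounds.** Take the construction of Appendix C.1 with $K=1$, and retain only the prior $P_{+1}$ and its class. The two environments have data laws within total variation $0.4$. Their values of $L(P_{+1})$ differ by
$$\frac{\alpha b}2=\frac1{32}\sqrt{d/N_1^*}.$$
In the worse environment, $U$ is at least the larger value with probability at least $0.9$. The same event has probability at least $0.5$ in the better environment. Certification is therefore impossible if the difference exceeds $\epsilon$. So $N_1^*\ge d/(32\epsilon)^2$. Eqs. (13) and (14), with $K=1$, give $B\ge cd\ln(1/\epsilon)/\epsilon^2$ in general and $B\ge cd/\epsilon^4$ for equal sizes.

For the term $K/\epsilon^2$, take $2^K$ singleton classes whose losses are independent bits. Use environments concentrated on a single task. In the null environment all bits are fair. In each of $2^K$ alternatives, one bit has mean $(1-3\epsilon)/2$, so the best risk is smaller by $1.5\epsilon$.

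The uniform mixture of the alternative data laws has $\chi^2$ divergence at most $2^{-K}e^{9\epsilon^2B}$ from the null. If $9\epsilon^2B\le K\ln2$, their total variation distance is at most $1/2$. Then $U\ge1/2$ has probability at least $0.4$ under some alternative, which contradicts accuracy. Hence $B\ge cK/\epsilon^2$.

**Certification: upper bound.** Use a ladder with $k=1$, $t_0=d$ and the least $J$ satisfying $2^J\ge C/\epsilon^2$. For small $\epsilon_0$ we have $J\le d$. Put $\beta=30\sqrt{(d+J)t_J}$ and $\gamma=\beta/900$.

We first merge the priors, using $r=\lceil K/d\rceil$ additional tasks with samples $S_1',\dots,S_r'$ of size $t_J$. This step is a damped form of sequential aggregation across tasks (compare Alquier et al., 2017). Write $Z(P,S)=\mathbf E_{h\sim P}e^{-\gamma\widehat{er}(h,S)}$. Starting from uniform weights $\pi_1$ on the given priors, define
$$\bar P_s=\sum_P\pi_s(P)P,\qquad\pi_{s+1}(P)=\frac{\pi_s(P)}2\Big(1+\frac{Z(P,S_s')}{Z(\bar P_s,S_s')}\Big).$$
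Each $\pi_s$ is a probability vector. Let $P^*$ minimize $L$. Since $\pi_1(P^*)\ge2^{-K}$ and $\pi_{r+1}(P^*)\le1$,
$$\sum_{s=1}^r\Big(\ln\frac{Z(P^*,S_s')}{Z(\bar P_s,S_s')}\Big)_+\le K+r .$$

Define $\varphi(P)=\mathbf E_{D,S}\big(\ln[Z(P^*,S)/Z(P,S)]\big)_+$, where $S\sim D^{t_J}$. This function is nonnegative and convex, and $\bar P_s$ is independent of $S_s'$. The prior $\widehat P=\frac1r\sum_s\bar P_s$ therefore satisfies $\mathbf E\varphi(\widehat P)\le K/r+1\le2d$. By Markov's inequality, $\varphi(\widehat P)\le20d$ with probability at least $0.9$.

For every $P$ and $D$,
$$F_\gamma(P,D)-\frac\gamma{8t_J}\le-\frac1\gamma\mathbf E_S\ln Z(P,S)\le F_\gamma(P,D).$$
The left inequality follows from Jensen's inequality and Hoeffding's lemma. The right one follows from the variational formula in Eq. (1). Hence, with probability at least $0.9$,
$$F_\gamma(\widehat P)\le L(P^*)+\frac{21d}\gamma+\frac\gamma{8t_J}.$$

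Now apply Theorem 1 on the independent ladder, with the hyperprior concentrated at $\widehat P$ and $\delta=0.1$. Output its bound $U$. With probability at least $0.9$, this bounds $er(\widehat P)$, so the first certification condition holds. By Theorem 2 and a union bound, with probability at least $0.8$,
$$U\le L(P^*)+O\big(\sqrt{(d+J)/t_J}\big)\le L(P^*)+\epsilon,$$
provided $C$ is large enough. The total number of examples is
$$\lceil K/d\rceil t_J+2(J+1)t_J=O\Big(\frac{K+d\ln(1/\epsilon)}{\epsilon^2}\Big).\qquad∎$$
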